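# Non-cooperative games with player-dependent minmax objectives: equilibrium sets and the size of monotone reformulations

Claude

*Autonomous unpublished manuscript*

**Abstract** We study two-player games with a convex potential in which each player minimizes its own maximum of a bilinear function over a polytope. When the max term is common, handing it to an additional player gives a monotone variational inequality of the same size. We show that player-dependent terms can force an exponential increase. First, we determine the families of polyhedral cones whose diagonal copies are both the equilibrium sets and the sets of potential minimizers of such games of polynomial encoding length. They are exactly the families with inequalities of polynomial length and polynomial-time separation, polynomial advice being allowed. Second, we consider exact reformulations as differentiable monotone variational inequalities over polyhedra, in which the players' smooth private terms enter additively. Every such reformulation yields a linear programming formulation of the cone with no more inequalities. Consequently, there are games of encoding length $n^{O(1)}$ for which all these reformulations have $2^{\Omega(n)}$ inequalities, however many auxiliary players are used.

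**Keywords** Nash equilibrium problem · Minmax objective · Monotone variational inequality · Extension complexity

## 1 Introduction

A smooth convex-concave minmax problem turns into a smooth monotone variational inequality (VI) once the maximizing variable is treated as an unknown. Facchinei, Pang and Scutari [7] carried this device over to games in which all players share one max term. The term is "pulled out" and assigned to an additional player. Under natural assumptions the enlarged game is monotone, and so it can be solved by distributed methods. If each player has a max term of its own, one can still add a player for each term, but the conditions needed by those methods are no longer available [7, Remark 1]. The treatment of player-dependent terms is the main problem left open in [7].

There are two possible sources for this difficulty. The game itself may be far from monotone, or the game may be well behaved and the reformulation poorly chosen. To separate the two, we consider a very favorable situation: there are two players, the max terms are bilinear, and the game has a convex potential. Such a game is strategically equivalent to one with a common term, so a smooth monotone reformulation exists. The question is whether there is one of size comparable to that of the game.

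In this paper we show that the answer is negative. Theorem 1 states that an exact, differentiable, monotone reformulation over a polyhedron, in the sense of Definition 2, needs at least as many inequalities as a linear programming formulation of the set of minimizers of the potential. Nonlinear auxiliary objectives and additional variables are of no help. Theorem 2 identifies what two player-dependent max terms can express. Every polyhedral cone that can be separated in polynomial time, in the sense of Definition 3, is the equilibrium set of a game of polynomial encoding length, up to duplication of the variables, and a converse holds. Applied to perfect matchings, these results give an exponential lower bound (Theorem 3) that rests on no complexity hypothesis.

Distributed methods for several classes of nonsmooth games have been proposed since [7]; see for example [17,21]. A calculus of conic representations of monotone maps is developed in [11]. We are not aware of earlier lower bounds on the size of smooth monotone reformulations of games. The closest work concerns extended formulations, whose study goes back to Yannakakis [22]. Rothvoß [19] proved that the perfect matching polytope has no small one. Hertrich and Loho [10] asked how much is gained by taking the *difference* of two linear programs. Black, Hertrich, Kober and Loho [3] showed that the gain can be exponential, and the preprint [20] shows that such differences capture polynomial-time linear optimization over rational polytopes.

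We use the latter result, and include a proof of the version we need. It does not by itself produce a game. The function subtracted from a player's objective may depend only on the *rival's* variables, so the potential must have a small formulation in each player's variables separately. Meeting this requirement for both players at once is the purpose of the construction in Sects. 4.1 and 4.2.

Section 2 describes the games and their reformulations, and ends with the example used in the lower bound. Section 3 proves the bound on monotone reformulations. Section 4 constructs games with a prescribed equilibrium set.

## 2 Problem description and preliminaries

Player $i\in\{1,2\}$ chooses $x^i\in\mathbb R^d$. With $x\triangleq(x^1,x^2)$, its problem is

$$\underset{x^i\in\mathbb R^d}{\text{minimize}}\ \big[f_i(x)+\phi_i(x)\big],\qquad \phi_i(x)\triangleq\max_{y^i\in Y_i}\,(y^i)^TB_ix, \tag{1}$$

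where $B_i$ is a matrix and $Y_i$ is a nonempty polytope given by linear equations and inequalities. We write $\mathcal G$ for the game with $f_1=f_2=0$. For $c\in\mathbb R^{2d}$, we write $\mathcal G(c)$ for the game with private terms $f_i(x)=\frac12\|x^i-c^i\|^2$. The *encoding length* of $\mathcal G$ is the total bit length of the data defining $B_i$ and $Y_i$, when these are rational.

**Definition 1** A *convex potential* of $\mathcal G$ is a convex function $\Phi:\mathbb R^{2d}\to\mathbb R$ with $\Phi(0)=0$ such that $\phi_i-\Phi$ does not depend on $x^i$, for $i=1,2$. □

This is an exact potential in the sense of [15]. If it exists, it is given by

$$\Phi(x^1,x^2)=\phi_1(x^1,x^2)-\phi_1(0,x^2)+\phi_2(0,x^2). \tag{2}$$

Hence $\Phi$ is piecewise linear and positively homogeneous, and is the support function of the polytope $\partial\Phi(0)$.

Recall that $z$ solves $\mathrm{VI}(K,H)$ if $0\in H(z)+N_K(z)$, where the normal cone $N_K(z)$ is empty for $z\notin K$. If $K$ is closed and convex and $H$ is continuous and monotone on $K$, the solution set is closed and convex [6].

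**Definition 2** A *pulled-out formulation* of $\mathcal G$ consists of a polyhedron $K\subseteq\mathbb R^{2d}\times\mathbb R^k$ and a continuous map $H$ from a neighborhood of $K$ to $\mathbb R^{2d}\times\mathbb R^k$, with the following property. For every $c$, the problem $\mathrm{VI}(K,H_c)$, where

$$H_c(x,y)\triangleq H(x,y)+(x-c,\,0),$$

has a solution, and the $x$-part of each solution is a Nash equilibrium of $\mathcal G(c)$. The *size* of the formulation is the number of inequalities defining $K$. □

Variables and equations are not counted. The constraints may couple $x$ and $y$, and $H$ need not come from a game. As in [7, Theorem 1], the formulation need not recover every equilibrium. We do require that each private term enter only through its gradient, in the equations of its owner.

The construction of [7, Remark 1] is an example. It takes $K=\mathbb R^{2d}\times Y_1\times Y_2$ and

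$$H(x,y^1,y^2)=\big((B_1^Ty^1)^1,\ (B_2^Ty^2)^2,\ -B_1x,\ -B_2x\big), \tag{3}$$

where the outer superscripts select the players' blocks. Solutions exist because eliminating $x$ leaves a continuous VI on a compact convex set. The map (3) is generally not monotone. If $\mathcal G$ has a convex potential, another example is $K=\mathbb R^{2d}\times\partial\Phi(0)$ with $H(x,y)=(y,-x)$. This one satisfies both alternatives of the following assumption.

**Assumption 1** At least one of the following holds:

(a) $H$ is differentiable, and monotone on $K$;

(b) $H$ has a locally Lipschitz Jacobian, $H_0$ is monotone on $K$, and $y$ is bounded on $K$. □

Alternative (a) covers monotone extended games with twice differentiable objectives. Alternative (b) lets the private terms compensate for a lack of monotonicity of $H$, in the spirit of [7, Theorem 2].

The *extension complexity* $\operatorname{xc}(P)$ of a polyhedron $P$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. We write $C^\circ$ for the polar of a cone $C$.

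**Definition 3** A family of rational polyhedra $P_\nu\subseteq\mathbb R^{d_\nu}$ is *tractable* if:

- $d_\nu$ is polynomially bounded in $\nu$;
- $P_\nu$ is described by inequalities each of polynomial bit length;
- its separation problem can be solved in time polynomial in $\nu$ and the length of the query, by an algorithm that may use an advice string of polynomial length depending only on $\nu$. □

By [9, Sects. 6.4–6.5], separation may equivalently be replaced by linear optimization. For tractable polytopes, an optimal vertex and the affine hull can also be computed in polynomial time. Throughout, "polynomial time" allows advice.

### 2.1 The perfect matching cone

For even $n$, let $P_n$ be the convex hull of the incidence vectors of the perfect matchings of the complete graph on $n$ nodes. Set

$$C_n^{\rm M}\triangleq\{(tp,t):p\in P_n,\ t\ge0\}\subseteq\mathbb R^{\binom n2+1}.$$

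By Edmonds' theorem [4], this cone is described by inequalities with coefficients $0,\pm1$, and these can be separated in polynomial time [16]. The family is therefore tractable. Rothvoß [19] proved that $\operatorname{xc}(P_n)=2^{\Omega(n)}$. Since $P_n$ is a section of the cone,

$$\operatorname{xc}(C_n^{\rm M})\ge2^{\Omega(n)}. \tag{4}$$

## 3 The size of a monotone pulled-out formulation

The solution set of an affine monotone problem is polyhedral [2]. That of a smooth monotone VI can be any closed convex set, even without constraints. The next theorem shows that this freedom is lost when the VI has to be valid for every $c$.

**Theorem 1** *Suppose that $\mathcal G$ has a convex potential $\Phi\ge0$, and let $E\triangleq\{x:\Phi(x)=0\}$. Every pulled-out formulation of $\mathcal G$ that satisfies Assumption 1 has size at least $\operatorname{xc}(E)$.*

*Proof* Let $m$ be the size. Put $\gamma=0$ in case (a) and $\gamma=1$ in case (b), so that $H'(x,y)\triangleq H(x,y)+\gamma(x,0)$ is monotone on $K$.

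*Step 1: eliminating $y$.* Define the monotone operator

$$A(x)\triangleq\{u:(u,0)\in H'(x,y)+N_K(x,y)\text{ for some }y\}.$$

A point $x$ is part of a solution of $\mathrm{VI}(K,H_c)$ if and only if $c-(1-\gamma)x\in A(x)$. By Definition 2, the operator $(1-\gamma)I+A$ is onto, and

$$A(x)\subseteq\gamma x+\partial_{x^1}\Phi(x)\times\partial_{x^2}\Phi(x). \tag{5}$$

We claim that $A$ is maximal monotone. For $\gamma=0$ this is Minty's theorem. For $\gamma=1$, the inverse $A^{-1}$ has nonempty convex values everywhere. It is locally bounded by (5), and its graph is closed because $y$ is bounded. Suppose $(u,\bar x)$ is monotonically related to this graph. Testing at $u+th$ and letting $t\downarrow0$, we find for every $h$ some $x\in A^{-1}(u)$ with $h^T(x-\bar x)\ge0$. By separation, $\bar x\in A^{-1}(u)$, which proves the claim.

By (5), $A$ is bounded on bounded sets, so its domain is the whole space [18, Corollary 12.38]. Hence $A(x)=\{\gamma x+\nabla\Phi(x)\}$ wherever $\Phi$ is differentiable. Since $A$ has a closed graph and convex values, it contains the maximal monotone operator $\gamma I+\partial\Phi$. Thus

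$$A=\gamma I+\partial\Phi. \tag{6}$$

*Step 2: a polyhedral cone.* Write $w=(x,y,u)$ and set

$$W\triangleq K\times\mathbb R^{2d},\qquad \widehat H(w)\triangleq\big(H'(x,y)-(u,0),\ x\big),\qquad M\triangleq\widehat H+N_W .$$

The terms added to $H'$ form a skew-symmetric linear map, so $M$ is monotone and $Z\triangleq M^{-1}(0)$ is closed and convex. By (6), the projection of $Z$ on the $u$-variables is $\partial\Phi(0)$. This polytope contains $0$ and generates the cone $E^\circ$.

All points in the relative interior of $Z$ have the same set $\mathcal I$ of active inequalities, and hence the same normal cone $N$ to $W$. Let $W_{\mathcal I}$ be the face of $W$ on which the inequalities in $\mathcal I$ are tight. By continuity,

$$Z\subseteq W_{\mathcal I},\qquad -\widehat H(Z)\subseteq N.$$

Moreover, $N\subseteq N_W(w)$ for every $w\in W_{\mathcal I}$.

Choose $w_0$ in the relative interior of $Z_0\triangleq Z\cap\{u=0\}$. Let $n_0\triangleq-\widehat H(w_0)$, let $J$ be the Jacobian of $\widehat H$ at $w_0$, and let $\mathcal T$ be the tangent cone to $W_{\mathcal I}$ at $w_0$. Define

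$$L\triangleq\{h\in\mathcal T:\ -Jh\in N+\mathbb Rn_0\}.$$

The cone $\mathcal T$ needs at most $m-|\mathcal I|$ inequalities, and membership in $N+\mathbb Rn_0$ needs $|\mathcal I|$ nonnegative multipliers. Thus the projection $L_u$ of $L$ on the $u$-variables is a linear image of a homogeneous system with at most $m$ inequalities.

If $w\in Z$, the segment $[w_0,w]$ lies in $Z$. Differentiating $-\widehat H$ along it shows that $w-w_0\in L$. Hence $L_u\supseteq\partial\Phi(0)$, and so $L_u\supseteq E^\circ$.

*Step 3: the reverse inclusion.* Let $h\in L$, with $u$-part $h_u$. For small $t>0$ we have $w_t\triangleq w_0+th\in W_{\mathcal I}$ and $n_0-tJh\in N$. Therefore

$$r_t\triangleq\widehat H(w_t)-\widehat H(w_0)-tJh\in M(w_t).$$

Here $r_t=o(t)$ in case (a) and $r_t=O(t^2)$ in case (b).

Let $p\in E$ and $s>0$. By (6) there is a point $w^s=(sp,y^s,\gamma sp)$ with $(0,0,sp)\in M(w^s)$. Monotonicity gives

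$$st\,p^Th_u-\gamma s^2\|p\|^2\le r_t^T(w_t-w^s). \tag{7}$$

In case (a), take $s=1$, divide by $t$ and let $t\downarrow0$. This gives $p^Th_u\le0$.

In case (b), take $s=\alpha t$ with $\alpha>0$ fixed. Along a sequence $t\downarrow0$, the points $w^s$ converge to some $w^*\in Z_0$. By the choice of $w_0$, there is $\mu>0$ with $w_0+\mu(w_0-w^*)\in Z_0$. Monotonicity between this point and $w_t$ gives

$$\mu\,r_t^T(w_0-w^*)\le t\,r_t^Th=O(t^3).$$

Since $w_t-w^s=th+(w_0-w^*)+(w^*-w^s)$, the right side of (7) is at most $o(t^2)$. Hence $p^Th_u\le\alpha\|p\|^2$. Letting $\alpha\downarrow0$ again gives $p^Th_u\le0$.

Thus $L_u=E^\circ$, and we can write $E^\circ=\{R\zeta:S\zeta\le0,\ S'\zeta=0\}$, where $S$ has at most $m$ rows. By Farkas' lemma,

$$E=\{x:R^Tx=S^T\lambda+S'^T\lambda'\text{ for some }\lambda\ge0\text{ and some }\lambda'\}.$$

Therefore $\operatorname{xc}(E)\le m$. □

*Remark 1* Under (a), smooth nonlinear constraints are covered as well. Suppose $H$ is monotone on a polyhedron $K$, and the VI is posed on $\{z\in K:g(z)\le0\}$. Assume that the components of $g$ are convex and twice differentiable and that Slater's condition holds. Appending the multipliers to $y$ gives the differentiable monotone map $(H+\sum_j\lambda_j\nabla g_j,\,-g)$ on $K\times\{\lambda\ge0\}$. Theorem 1 applies, with each nonlinear constraint counted once. □

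Differentiability cannot be weakened to Lipschitz continuity.

*Example 1* Let $\Pi$ be the Euclidean projection onto $\partial\Phi(0)$. Take $K=\mathbb R^{2d}\times\mathbb R^{2d}$ and

$$H(x,y)=\big(\Pi(x+y),\ y-\Pi(x+y)\big).$$

The second component vanishes exactly when $y\in\partial\Phi(x)$, so this is a pulled-out formulation of size zero. It is Lipschitz continuous, and it is monotone because $\Pi$ is firmly nonexpansive. The constraints have simply been moved into the evaluation of $H$. □

## 4 Games with a prescribed set of equilibria

If $\phi_1=\phi_2$, linear programming duality gives a small formulation of the cone $E$. With two different max terms, the only restriction on $E$ is computational.

**Theorem 2** *For a family of polyhedral cones $C_\nu\subseteq\mathbb R^{d_\nu}$, the following are equivalent:*

(a) *the family is tractable;*

(b) *there are games $\mathcal G_\nu$ of the form (1), of polynomial encoding length and with convex potentials $\Phi_\nu$, such that*

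$$\{\text{Nash equilibria of }\mathcal G_\nu\}=\operatorname{argmin}\Phi_\nu=\{(\xi,\xi):\xi\in C_\nu\}.$$

*Proof that* (b) *implies* (a). The function $g(\xi)\triangleq\Phi_\nu(\xi,\xi)$ is convex, positively homogeneous and nonnegative, and its zero set is $C_\nu$. By (2), it is a signed sum, with signs $+,-,+$, of the support functions of three linear images $R_1,R_2,R_3$ of the polytopes $Y_i$.

Given a rational $\xi$, and the game as advice, compute by linear programming the lexicographically largest maximizer $r_j$ of $\xi^Tr$ over $R_j$. The vector $a\triangleq r_1-r_2+r_3$ has bit length polynomial in $\nu$. It is the gradient of $g$ at $\xi+(t,t^2,\dots,t^{d_\nu})$ for small $t>0$. Thus $a^T\xi'\le g(\xi')$ for all $\xi'$, with equality at $\xi$. The inequalities $a^T\xi'\le0$ obtained in this way describe $C_\nu$ and solve its separation problem. □

The converse is proved in Sects. 4.1–4.4. We first record its consequence for reformulations.

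**Theorem 3** *For every even $n$ there is a two-player game of the form (1), of encoding length $n^{O(1)}$ and with a convex potential, such that every pulled-out formulation satisfying Assumption 1 has size $2^{\Omega(n)}$.*

*Proof* Apply Theorem 2 to $C_n^{\rm M}$. The set $E$ of minimizers of the potential is linearly isomorphic to $C_n^{\rm M}$. It contains $0$, so the potential is nonnegative. Now use Theorem 1 and (4). □

The same games have the linear formulation (3), of size $n^{O(1)}$. The exponential cost therefore comes from requiring monotonicity.

In the rest of the section, $C=C_\nu$ belongs to a tractable family, and we drop the index $\nu$.

### 4.1 A max function with few nearly active pieces

Let $Q\triangleq C^\circ\cap[-1,1]^d$. Separation over $C^\circ$ is linear optimization over $C$, so the polytopes $Q$ are tractable. By duality,

$$\sigma(\xi)\triangleq\max_{q\in Q}q^T\xi=\min_{\xi'\in C}\|\xi-\xi'\|_1 .$$

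Exponentially many pieces of $\sigma$ may be active at one point. We replace $\sigma$ by a comparable function with at most $d+1$ nearly active pieces at each point outside $C$. The geometric idea is the classical realization of a barycentric subdivision by pulling an interior point of each face [5]. We need a quantitative and algorithmic version of it.

Fix an integer $D$ of polynomial length with two properties: $Q$ is described by inequalities with integer data bounded by $D$ in absolute value, and each vertex of $Q$ has a common denominator at most $D$. Put

$$\Lambda\triangleq1+2d(d+2)D^{d+3}.$$

Let $q$ be an average of at most $d+2$ vertices, and let $G$ be the smallest face of $Q$ containing $q$. Then

$$\max_G s\le\Lambda\,s(q)\quad\text{for every affine function } s \text{ that is nonnegative on } Q. \tag{8}$$

Indeed, an inequality that is not tight at $q$ has slack at least $1/((d+2)D^{d+2})$ there. Hence $q+(q-q')/(\Lambda-1)\in Q$ for every $q'\in G$. Evaluating $s$ at this point gives (8).

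We assign a point $b_F$ to each nonempty face $F$ of $Q$, including $Q$ itself. To *query* an integer vector $c$ means to maximize over $F$ the integer objective

$$\tilde c\triangleq S^dc+(S^{d-1},\dots,S,1),\qquad S\triangleq4D^2 .$$

This maximizes $c$ and breaks ties lexicographically. The values of $\tilde c$ at distinct vertices of $Q$ differ by at least $D^{-2}$.

**Algorithm 1** Query $c=0$ to obtain a vertex $v_0$. Given $v_0,\dots,v_j$, compute by a fixed Gaussian elimination routine a basis of integer vectors for the orthogonal complement of $\operatorname{span}\{v_i-v_0\}$. Query these vectors and their negatives. Let $v_{j+1}$ be the first answer outside the affine hull of $v_0,\dots,v_j$. If there is none, stop and return the average $b_F$ of $v_0,\dots,v_j$. □

On termination the vertices found form an affine basis of $F$. Hence $b_F$ lies in the relative interior of $F$, and its least common denominator $\delta_F$ is at most $\Lambda$.

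Let $\Gamma$ be an integer of polynomial length that bounds $\|\tilde c\|_1$ for all queries generated from lists of at most $d+1$ vertices of $Q$. Choose a power of two $\varepsilon$, of polynomial length, with

$$\varepsilon\le\frac1{32\Lambda^2D^2\Gamma}, \tag{9}$$

and set

$$\varepsilon_k\triangleq\varepsilon^{d+1-k}\quad(0\le k\le d),\qquad \eta\triangleq\varepsilon_0/2 .$$

Let $T$ be the least integer with $2^{-T}\Lambda\le\varepsilon_0$. For a face $F$ of dimension $k$, let $\alpha_F$ be the least integer multiple of $2^{-T}\delta_F$ that is at least $1+\varepsilon_k$. With $a_F\triangleq\alpha_Fb_F$ we have

$$1+\varepsilon_k\le\alpha_F\le1+2\varepsilon_k,\qquad a_F\in2^{-T}\mathbb Z^d,\qquad\|a_F\|_\infty<2 .$$

Define

$$\psi(\xi)\triangleq\max_Fa_F^T\xi .$$

We call $F$ *nearly active* at $\xi$ if $a_F^T\xi>(1-\eta)\psi(\xi)$.

**Proposition 1** *The following statements hold.*

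(a) *$\sigma\le\psi\le2\sigma$, and $|\psi(\xi)-\psi(\xi')|\le2\|\xi-\xi'\|_1$.*

(b) *At every $\xi\in\mathbb R^d$, at most one face of each dimension is nearly active.*

(c) *For rational $\xi$, the pairs $(\dim F,a_F)$ of the nearly active faces can be listed in polynomial time.*

*Proof* Part (a) holds because $\sigma\ge0$, the vertices are among the faces, and $1\le\alpha_F<2$. If $\sigma(\xi)=0$, no face is nearly active. Otherwise we scale $\xi$ so that $\sigma(\xi)=1$. Then $s(q)\triangleq1-q^T\xi$ is nonnegative on $Q$, and $\psi(\xi)\ge1+\varepsilon_0$.

Let $F$ be nearly active, of dimension $k$. Since $(1-\eta)(1+\varepsilon_0)\ge1$, we have $a_F^T\xi>1$ and $\psi(\xi)<(1+\varepsilon_0)\alpha_F$. Hence

$$s(b_F)<2\varepsilon_k,\qquad\psi(\xi)<1+4\varepsilon_k . \tag{10}$$

We claim that every vertex $v$ of $Q$ satisfies

$$s(v)\le2\Lambda\varepsilon_k\ \text{ if }v\in F,\qquad s(v)>\frac{\varepsilon_{k+1}}{4\Lambda}\ \text{ if }v\notin F. \tag{11}$$

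The first inequality follows from (8) and (10).

For the second, let $q\triangleq((k+1)b_F+v)/(k+2)$, and let $G$ be the smallest face containing $q$. This face contains $F$ and $v$, so $\dim G\ge k+1$. If $s(b_G)\le\varepsilon_{k+1}/4$, then

$$\psi(\xi)\ge(1+\varepsilon_{k+1})(1-\varepsilon_{k+1}/4)\ge1+\varepsilon_{k+1}/2\ge1+4\varepsilon_k,$$

contradicting (10). So (8) gives $s(q)>\varepsilon_{k+1}/(4\Lambda)$. By (9) and (10), $s(b_F)$ is below this threshold. Therefore $s(v)$ is above it, which proves (11).

By (9) and (11), the vertices of $F$ are exactly those with $s(v)\le2\Lambda\varepsilon_k$. This proves (b).

For (c), fix $k$ and run Algorithm 1, answering each query by a vertex that maximizes $\xi+\rho\tilde c$ over $Q$, where $\rho\triangleq3\Lambda D^2\varepsilon_k$. Suppose a nearly active face $F$ of dimension $k$ exists, and let $v^*$ maximize $\tilde c$ over $F$. For the objective $\xi+\rho\tilde c$, the vertex $v^*$ beats every other vertex of $F$ by at least $\rho D^{-2}-2\Lambda\varepsilon_k>0$. It beats every vertex outside $F$ by more than

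$$\frac{\varepsilon_{k+1}}{4\Lambda}-2\Lambda\varepsilon_k-2\rho\Gamma\ \ge\ 0 .$$

So all answers are those for $F$, and the run returns $b_F$.

Whether or not such a face exists, the run stops in polynomial time with a point $q\in Q$. The smallest face $F_k$ containing $q$ has the same affine hull as $Q\cap(2q-Q)$. We can therefore compute this hull, optimize over $F_k$, and obtain $\dim F_k$ and $a_{F_k}$ from Algorithm 1.

The faces $F_0,\dots,F_d$ include all nearly active faces, and in particular one that attains $\psi(\xi)$. Comparing their values gives the required list. □

### 4.2 The potential

Put $\kappa\triangleq5/\eta$ and $e\triangleq x^1-x^2$, and define

$$\Phi(x^1,x^2)\triangleq\max\big\{\psi(x^1),\ \kappa\|e\|_1\big\}+\tfrac12\|e\|_1 . \tag{12}$$

This function is convex and nonnegative, and its zero set is $\{(\xi,\xi):\xi\in C\}$.

**Proposition 2** *The Nash equilibria of a game with potential (12) are exactly the zeros of $\Phi$.*

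*Proof* The zeros minimize $\Phi$, so they are equilibria. Conversely, the unique best response of player 2 is $x^2=x^1$, so every equilibrium has the form $(\xi,\xi)$.

Suppose $\xi\notin C$. Choose $\xi'\in C$ with $\|\xi-\xi'\|_1=\sigma(\xi)\le\psi(\xi)$. For small $t>0$, convexity of $\psi$ gives

$$\Phi\big(\xi+t(\xi'-\xi),\,\xi\big)\le(1-t)\psi(\xi)+\tfrac t2\psi(\xi)<\Phi(\xi,\xi).$$

Thus player 1 can improve. □

Formula (12) is a short convex expression in $e$ and in a quantity that depends only on $x^1$. This is the form needed for player 2. We now derive an expression of the same kind in $e$ and in quantities that depend only on $x^2$. The point is that $\psi(x^1)$ matters in (12) only when $x^1$ is very close to $x^2$, and then only the faces nearly active at $x^2$ are involved.

Write the entries of $a_F$ in binary:

$$(a_F)_j=-2+\sum_{l=-T}^{1}2^l\beta_{jl}(F),\qquad\beta_{jl}(F)\in\{0,1\}.$$

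For a set $\mathcal B$ of faces, define

$$\psi_{\mathcal B}(\xi)\triangleq\max\Big\{(1-\eta)\psi(\xi),\ \max_{F\in\mathcal B}a_F^T\xi\Big\},\qquad\lambda_{\mathcal B}\triangleq\psi_{\mathcal B}-(1-\eta)\psi .$$

We use the subscript $k$ when $\mathcal B$ is the set of $k$-dimensional faces. We use the subscript $kjl$ when it is the set of $k$-dimensional faces with $\beta_{jl}(F)=1$.

By Proposition 1(b), there are two possibilities at each $\xi$. If no $k$-dimensional face is nearly active, then $\lambda_k$ and all $\lambda_{kjl}$ vanish. If $F$ is the nearly active one, then

$$\psi_k(\xi)=a_F^T\xi,\qquad\lambda_k(\xi)>0,\qquad\lambda_{kjl}(\xi)=\beta_{jl}(F)\,\lambda_k(\xi). \tag{13}$$

With $\psi_k$, $\lambda_k$ and $\lambda_{kjl}$ all evaluated at $x^2$, set

$$\Xi_k\triangleq\psi_k-2\sum_je_j+\sum_{j,l}2^l\max\{e_j-\lambda_k+\lambda_{kjl},\ -\lambda_{kjl}\}.$$

**Proposition 3** *For all $x^1,x^2\in\mathbb R^d$,*

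$$\Phi(x^1,x^2)=\max\big\{\Xi_0,\dots,\Xi_d,\ \kappa\|e\|_1\big\}+\tfrac12\|e\|_1 . \tag{14}$$

*Proof* Let $r\triangleq\|e\|_1$. If $\lambda_k>r$, then (13) applies and the inner maximum with indices $j,l$ equals $\beta_{jl}(F)e_j$. Hence

$$\Xi_k=a_F^Tx^2+a_F^Te=a_F^Tx^1\le\psi(x^1). \tag{15}$$

If $\lambda_k\le r$, we use that each inner maximum is at most $\max\{e_j,0\}$. This gives

$$\Xi_k\le(1-\eta)\psi(x^2)+\lambda_k+2r\le(1-\eta)\psi(x^1)+5r=(1-\eta)\psi(x^1)+\eta\kappa r .$$

In both cases $\Xi_k\le\max\{\psi(x^1),\kappa r\}$.

It remains to show that some $\Xi_k$ equals $\psi(x^1)$ when $\psi(x^1)>\kappa r$. Let $F$ attain $\psi(x^1)$, and let $k=\dim F$. Then

$$a_F^Tx^2-(1-\eta)\psi(x^2)\ge\eta\psi(x^1)-4r>r .$$

So $F$ is nearly active at $x^2$ and $\lambda_k>r$. By (15), $\Xi_k=\psi(x^1)$. □

### 4.3 Evaluation by max-circuits

A *max-circuit* with input $\xi$ is a sequence of gates

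$$z_j=\max\{0,\ L_j(\xi,z_1,\dots,z_{j-1})\},\qquad j=1,\dots,s,$$

where the $L_j$ are rational linear forms. Its outputs are rational linear forms in $(\xi,z)$. Such circuits compute maxima, minima and medians with polynomially many gates.

The next proposition is a circuit version of the main result of [20], and we do not claim it as new. We prove it because we need to control the encoding length. The proof uses the decomposition of Frank and Tardos [8] and the sampling argument of Adleman [1].

**Proposition 4** *Let $V\subset\mathbb Z^d$ be a finite nonempty set of vectors of polynomial length. Suppose that a maximizer of $v^T\xi$ over $V$ can be found in polynomial time for rational $\xi$. Then $\max_{v\in V}v^T\xi$ is computed, for all real $\xi$, by a max-circuit of polynomial encoding length.*

*Proof* *Scaled bits.* Given $\rho\ge0$, represent a bit $\beta$ by the number $\rho\beta$. Boolean gates become $\min$, $\max$ and subtraction from $\rho$. Hence any polynomial-time computation can be carried out on scaled bits. Taking the minimum with $\rho'\in[0,\rho]$ changes the scale to $\rho'$.

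If $|t|\le\Omega\rho$ for a constant $\Omega$, then

$$\beta t=\max\{-\Omega\rho\beta,\ \min\{t,\Omega\rho\beta\}\}.$$

So such a real number $t$ can be multiplied by an integer given in scaled bits. When $\rho=0$, all these operations return zero.

*Rounding.* Let $U\triangleq4d^2$, and fix a precision $p$ and a shift $\tau\in\{0,1/U,\dots,(U-1)/U\}$. For $\rho>0$ and $|t|\le\rho$, put $\omega\triangleq2^p(t/\rho+1)+\tau$. For $l=p+1,\dots,0$, perform

$$\beta_l\leftarrow\min\{1,\max\{0,U(\omega-2^l)\}\},\qquad\omega\leftarrow\omega-2^l\beta_l .$$

After multiplication by $\rho$, these steps form a max-circuit in $(t,\rho)$. They produce the bits of $\lfloor\omega\rfloor$, and hence $t/\rho$ within $2^{-p}$, unless the fractional part of $\omega$ is less than $1/U$. For a vector with $d$ entries, at most $d$ of the $U$ shifts fail.

*Decomposition.* Let $\Delta\ge1$ be an integer of polynomial length bounding the $\ell_1$-diameter of $V$, and let $\theta\triangleq1/(4\Delta)$. Given a rational $\tilde\xi$, the algorithm of [13] finds in polynomial time an integer $q$ and a vector $g\in\mathbb Z^d$ with

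$$1\le q\le2^{d^2}\theta^{-d},\qquad\|q\tilde\xi-g\|_\infty\le\theta .$$

Take the least $p$ with $2^{-p}2^{d^2}\theta^{-d}\le\theta$.

Start with $\xi_0\triangleq\xi$, and assume for now that no rounding fails. At stage $i$, put $\rho_i\triangleq\|\xi_{i-1}\|_\infty$. If $\rho_i>0$, round $\xi_{i-1}/\rho_i$, compute $q_i$ and $g_i$ from the result, and set

$$\xi_i\triangleq q_i\xi_{i-1}-\rho_ig_i,\qquad\text{so that}\qquad\|\xi_i\|_\infty\le\frac{\rho_i}{2\Delta}. \tag{16}$$

An entry of $\xi_{i-1}$ equal to $0$ or $\pm\rho_i$ gives an integer entry of $\xi_i/\rho_i$, which must be zero. The support therefore shrinks at each stage, and $\xi_r=0$ for a first index $r\le d$.

If $a$ is a difference of two elements of $V$, then $|a^T\xi_i|\le\rho_i/2$. By (16), $a^T\xi$ has the sign of the first nonzero number among $a^Tg_1,\dots,a^Tg_r$, and vanishes if there is none.

Let $v_0\triangleq0$, and let $v_i\in V$ maximize $(g_1^Tv,\dots,g_i^Tv)$ lexicographically. This takes one optimization over $V$. Then $v_r^T\xi$ is the required maximum. Moreover, $v_i-v_{i-1}$ is orthogonal to $g_1,\dots,g_{i-1}$.

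Let $\Pi_0\triangleq I$, and let $\Pi_i$ be an integer idempotent matrix with kernel $\operatorname{span}\{g_1,\dots,g_i\}$. It is obtained in polynomial time from a unimodular transformation to Hermite normal form [12]. The vectors $\hat\xi_i\triangleq\Pi_i\xi$ satisfy

$$\hat\xi_i=\Pi_i\hat\xi_{i-1}=\frac{\Pi_i\xi_i}{q_1\cdots q_i},\qquad v_r^T\xi=\sum_{i=1}^r(v_i-v_{i-1})^T\hat\xi_{i-1}.$$

In particular, $\|\hat\xi_{i-1}\|_\infty\le\Omega\rho_i$ for a constant $\Omega\ge1$ of polynomial length.

Stage $i$ first converts the earlier bits to scale $\rho_i$. It then computes $q_i$, $g_i$, $v_i-v_{i-1}$ and $\Pi_i$ in bits of that scale. These integers are multiplied only by $\rho_i$ and by entries of $\xi_{i-1}$ and $\hat\xi_{i-1}$, all of which are bounded by $\Omega\rho_i$. Stages with $\rho_i=0$ contribute zero. Hence $d$ stages form a max-circuit of polynomial encoding length, which is correct whenever no rounding fails.

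*Choice of the shifts.* Choose the shifts of the $d$ stages independently and uniformly. For fixed $\xi$, the circuit is correct with probability at least $1-d^2/U=3/4$.

For each choice of shifts and each pattern of active gates, the gate inputs and the output are linear forms in $\xi$. Collect all these gate inputs, together with the differences between these outputs and the forms $v^T\xi$, $v\in V$. There are $2^{\mathrm{poly}(\nu)}$ forms, so they have $2^{\mathrm{poly}(\nu)}$ sign patterns on $\mathbb R^d$. The sign pattern of $\xi$ determines which circuits are correct at $\xi$.

By Hoeffding's inequality and a union bound over the sign patterns, there is a list of polynomially many circuits of which a strict majority is correct at every $\xi$. The median of their outputs is the required function. □

### 4.4 The players' objectives

*Proof that* (a) *implies* (b) *in Theorem 2.* Each of the polynomially many functions $\psi,\psi_k,\psi_{kjl}$ is a maximum of linear forms with coefficients in $\eta2^{-T}\mathbb Z$. We may include the zero form, since these functions are nonnegative. By Proposition 1(c), a maximizing form can be found in polynomial time. After scaling, Proposition 4 gives one max-circuit of polynomial encoding length that computes all of them.

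Let $z(\xi)\in\mathbb R^s$ be its vector of gate values, and let $\ell$ bound the absolute values of its coefficients. Define the polyhedron

$$\mathcal Z(\xi)\triangleq\{z:z_j\ge0,\ z_j\ge L_j(\xi,z_1,\dots,z_{j-1}),\ j=1,\dots,s\},$$

which contains $z(\xi)$. For $z\in\mathcal Z(\xi)$, put $\delta\triangleq z-z(\xi)$. Then $\delta_j\ge-\ell\sum_{i<j}|\delta_i|$, and therefore

$$\sum_{i\le j}|\delta_i|\le(1+2\ell)\sum_{i<j}|\delta_i|+\delta_j .$$

By induction, with $\pi_j\triangleq(1+2\ell)^{s-j}$,

$$\|z-z(\xi)\|_1\le\pi^T(z-z(\xi))\qquad\text{for all }z\in\mathcal Z(\xi). \tag{17}$$

This use of rapidly decreasing weights to simulate a circuit by a linear program is a known device; see for example [14].

Substitute the output forms of the circuit into (14) and into (12). This gives

$$\Phi(x)=\Theta_1\big(x,z(x^2)\big)=\Theta_2\big(x,z(x^1)\big).$$

Each $\Theta_i(x,z)$ is an expression of polynomial encoding length, built from linear forms by maxima and nonnegative combinations. Let $\mu$, of polynomial length, be a Lipschitz constant of both with respect to $z$ in the $\ell_1$-norm. Writing $x^{-i}$ for the rival's variables, define

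$$\phi_i(x)\triangleq\min_{z\in\mathcal Z(x^{-i})}\big[\Theta_i(x,z)+\mu\,\pi^Tz\big].$$

By (17), the minimum is attained at $z(x^{-i})$. Hence

$$\phi_i(x)=\Phi(x)+\mu\,\pi^Tz(x^{-i}), \tag{18}$$

and $\Phi$ is a convex potential for the pair $(\phi_1,\phi_2)$.

Introducing a variable for each maximum in $\Theta_i$ writes $\phi_i(x)$ as the finite value of a linear program $\min\{g_i^T\zeta:A_i\zeta\ge B_ix\}$ of polynomial encoding length. By duality,

$$\phi_i(x)=\max\{y^TB_ix:\ y\ge0,\ A_i^Ty=g_i\}.$$

The maximum is attained at a vertex, and the vertices have polynomial length. We may therefore add a bound of polynomial length on $\sum_jy_j$ without changing the value. This gives a polytope $Y_i$ and the form (1). Proposition 2 identifies the equilibria. □

*Remark 2* The last term in (18) is itself the value of a small linear program, by (17). For $C=C_n^{\rm M}$ we thus obtain a polytope $R=\partial\Phi(0)$ of exponential extension complexity, and polytopes

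$$Q_1\subset\{0\}\times\mathbb R^d,\qquad Q_2\subset\mathbb R^d\times\{0\},$$

such that $Q_1$, $Q_2$, $R+Q_1$ and $R+Q_2$ all have polynomial extension complexity. The separations in [3,20] concern one addend whose position is unrestricted. Here the addend can be taken in either of two complementary subspaces. □

## 5 Conclusions

With a common bilinear max term, the minimizers of the potential have a linear programming formulation of about the size of the game. With two player-dependent terms, they can form a copy of any tractable cone. Since differentiable monotone pulled-out formulations are no more compact than linear programs, the approach of [7] cannot be extended to all player-dependent continuous minmax games at polynomial cost, even when there are two players and a convex potential.

The result concerns exact reformulations. It does not say that equilibria are hard to compute, since the potential can be evaluated in polynomial time by (2). Our games are obtained by a probabilistic argument, and their coefficients have polynomial length but exponential magnitude. We leave open the corresponding questions for approximate reformulations, for reformulations over semidefinite cones, and for many-player games whose max terms are given by explicit finite lists.

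## References

1. Adleman, L.: Two theorems on random polynomial time. In: Proc. 19th IEEE Symposium on Foundations of Computer Science, pp. 75–83 (1978)
2. Adler, I., Gale, D.: On the solutions of the positive semi-definite complementarity problem. Report ORC 75-12, University of California, Berkeley (1975)
3. Black, A.E., Hertrich, C., Kober, S., Loho, G.: Two linear programs are better than one. arXiv:2610.15909 (2026)
4. Edmonds, J.: Maximum matching and a polyhedron with 0,1-vertices. J. Res. Natl. Bur. Stand. **69B**, 125–130 (1965)
5. Ewald, G., Shephard, G.C.: Stellar subdivisions of boundary complexes of convex polytopes. Math. Ann. **210**, 7–16 (1974)
6. Facchinei, F., Pang, J.-S.: Finite-Dimensional Variational Inequalities and Complementarity Problems. Springer, New York (2003)
7. Facchinei, F., Pang, J.-S., Scutari, G.: Non-cooperative games with minmax objectives. Comput. Optim. Appl. **59**, 85–112 (2014)
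8. Frank, A., Tardos, É.: An application of simultaneous Diophantine approximation in combinatorial optimization. Combinatorica **7**, 49–65 (1987)
9. Grötschel, M., Lovász, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer, Berlin (1988)
10. Hertrich, C., Loho, G.: Neural networks and (virtual) extended formulations. arXiv:2411.03006 (2024)
11. Juditsky, A., Nemirovski, A.: On well-structured convex-concave saddle point problems and variational inequalities with monotone operators. Optim. Methods Softw. **37**, 1567–1602 (2022)
12. Kannan, R., Bachem, A.: Polynomial algorithms for computing the Smith and Hermite normal forms of an integer matrix. SIAM J. Comput. **8**, 499–507 (1979)
13. Lenstra, A.K., Lenstra, H.W., Lovász, L.: Factoring polynomials with rational coefficients. Math. Ann. **261**, 515–534 (1982)
14. Mehta, R.: Constant rank bimatrix games are PPAD-hard. In: Proc. 46th ACM Symposium on Theory of Computing, pp. 545–554 (2014)
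15. Monderer, D., Shapley, L.S.: Potential games. Games Econ. Behav. **14**, 124–143 (1996)
16. Padberg, M.W., Rao, M.R.: Odd minimum cut-sets and $b$-matchings. Math. Oper. Res. **7**, 67–80 (1982)
17. Pang, J.-S., Razaviyayn, M.: A unified distributed algorithm for non-cooperative games. In: Big Data over Networks. Cambridge University Press, Cambridge (2016)
18. Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)
19. Rothvoß, T.: The matching polytope has exponential extension complexity. J. ACM **64**, Article 41 (2017)
20. Virtual extended formulations from efficient optimization. Preprint, arXiv:2612.21167 (2026)
21. Xiao, Z., Shanbhag, U.V.: Equilibrium invariance, proximality, and surrogation: Moreau-smoothed best-response pathways in stochastic nonsmooth games. arXiv:2603.00934 (2026)
22. Yannakakis, M.: Expressing combinatorial optimization problems by linear programs. J. Comput. Syst. Sci. **43**, 441–466 (1991)
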